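\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{listings}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\Pb}{\overline{P}}

\title{A Short Proof of the MANOVA Moment Limit for Random Subsets of Equiangular Tight Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Keep each vector of a real or complex equiangular tight frame (ETF) independently with a fixed probability $p$. We give an elementary proof that, as the frame grows and its aspect ratio tends to a limit in $(0,1)$, every moment of the subset tends to the corresponding MANOVA moment. Haikin and Zamir \cite{HZ} computed the limits recursively and matched the first ten with MANOVA, and Kunisky \cite{K} identified all of them using free probability. The proof here consists of one Chebyshev identity for matrices, one crude count and two trigonometric integrals. It uses no non-crossing partitions, free probability or Stieltjes transforms.
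\end{abstract}

\section{Computation of moments by a Chebyshev recursion}

Consider an ETF whose $n$ unit vectors are the columns of a real or complex $m\times n$ matrix $F$, where $m<n$. Write $\gamma=m/n$ and $x=\gamma^{-1}-1$, and let $F'$ be the conjugate transpose of $F$. The matrix $H=F'F-I$ has two properties:
\begin{itemize}
\item[(i)] $H_{aa}=0$ and $|H_{ab}|^2=x/(n-1)$ for $a\ne b$, by equality in the Welch bound;
\item[(ii)] $H^2=(x-1)H+xI$, because tightness gives $(F'F)^2=(1+x)F'F$.
\end{itemize}
Fix $0<p<1$ and put $q=1-p$; the cases $p=0,1$ are trivial. The subset is encoded by a diagonal matrix $P$ with independent Bernoulli($p$) diagonal entries. Its Gram matrix, padded with zeros, and its moments are
\begin{equation}
X=PF'FP=P+PHP,\qquad m_k=\frac1n E\{\tr X^k\}.
\end{equation}

To describe the limit, set
\begin{equation}
c=q+px,\qquad v=pqx,\qquad w(t)=t(1+x-t),\qquad
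\rho(t)=\frac1{2\pi}\sqrt{\bigl(4v-(t-c)^2\bigr)_+}\,,
\end{equation}
where $y_+=\max(y,0)$. Wachter's MANOVA law (\cite[Definition 1.1]{K}, dilated by $1/\gamma$) and its moments are
\begin{equation}\label{manova}
d\mu=\frac{\rho(t)}{w(t)}\,dt+\bigl(1-\min(p,\gamma)\bigr)\delta_0+(p+\gamma-1)_+\,\delta_{1+x},
\qquad \mu_k=\int t^k\,d\mu .
\end{equation}

\begin{theorem}\label{main}
Fix $0<p<1$, $k\ge1$ and $x_0>0$. Every real or complex ETF with $0<x\le x_0$ satisfies
\begin{equation}
m_k=\mu_k+O(n^{-1/2}),
\end{equation}
with a constant depending only on $p,k,x_0$. In particular, along any sequence of ETFs with $n\to\infty$ whose aspect ratios have a limit in $(0,1)$, $m_k$ tends to the $k$th MANOVA moment for that limiting ratio.
\end{theorem}

Magsino, Mixon and Parshall \cite{MMP} treated real frames with $\gamma=1/2$, where the limit is of Kesten--McKay type, by evaluating a sum for each partition of $\{1,\dots,k\}$. Haikin and Zamir \cite{HZ} extended that evaluation to all ETFs. The identification of the limit for every $k$ is due to Kunisky \cite[Theorems 1.5 and 1.9]{K}. He shows that alternating products of the two centered projections have negligible trace and deduces asymptotic freeness. He then invokes the formula for the free multiplicative convolution of two Bernoulli laws \cite[Example 3.6.7]{VDN}. An alternative route, by a necklace expansion and generating functions, takes about a dozen pages \cite[Section 4 and Appendix B]{K}.

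We keep Kunisky's first idea and replace everything after it by a direct calculation. The polynomial $w$ vanishes at both atoms of $\mu$, so
\begin{equation}\label{semi}
w\,d\mu=\rho\,dt
\end{equation}
is just a semicircle. Its monic orthogonal polynomials are the rescaled Chebyshev polynomials
\begin{equation}\label{cheb}
U_{-1}=0,\qquad U_0=1,\qquad tU_j(t)=U_{j+1}(t)+cU_j(t)+vU_{j-1}(t).
\end{equation}
This suggests testing $X$ against $wU_j$ instead of $t^k$. The result has only three terms, and each is an alternating product. Put
\[
D=P-pI,\qquad W_j=P(HD)^jP .
\]

\begin{lemma}\label{identity}
For every realization of $P$ and every $j\ge0$,
\begin{equation}\label{key}
U_j(X)\,w(X)=qx\,W_j+(x-1)\,W_{j+1}-q^{-1}W_{j+2}.
\end{equation}
\end{lemma}

\begin{lemma}\label{count}
We have $\frac1nE\{\tr W_0\}=p$, and $\bigl|\frac1nE\{\tr W_j\}\bigr|\le j^j(2x)^{j/2}n^{-1/2}$ for $j\ge1$.
\end{lemma}

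Lemma~\ref{count} is a variant of the estimate in \cite{K}; the simplification comes from Lemma~\ref{identity}. Replacing powers by orthogonal polynomials is a familiar device in the moment method, see Sodin \cite{S}. The connection of the MANOVA law itself with Chebyshev polynomials and semicircle integrals appears in Dubbs and Edelman \cite[Table 7 and Theorem 6.1]{DE}.

Equation \eqref{semi} also makes the limits easy to list. The odd central moments of $\rho$ vanish and $\int(t-c)^{2i}\rho\,dt=C_iv^{i+1}$, where $C_i=\binom{2i}{i}/(i+1)$. Hence
\begin{equation}\label{rec}
\mu_{k+2}=(1+x)\mu_{k+1}-\sum_{0\le i\le k/2}\binom{k}{2i}C_i\,v^{i+1}c^{k-2i},\qquad k\ge0 .
\end{equation}
Starting from $\mu_1=p$, which is checked below, we get
\begin{alignat*}{2}
\mu_2&=(1+x)\mu_1-v&&=p+p^2x,\\
\mu_3&=(1+x)\mu_2-vc&&=p+3p^2x+p^3(x^2-x),\\
\mu_4&=(1+x)\mu_3-v(c^2+v)&&=p+6p^2x+p^3(6x^2-4x)+p^4(x^3-3x^2+x).
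\end{alignat*}

\begin{proof}[Proof of Lemma~\ref{identity}]
Let $\Pb=I-P$, $Z_j=PH(DH)^j\Pb$ for $j\ge0$, and $Z_{-1}=0$. By $P=D+pI$ and (ii),
\begin{align*}
XZ_j&=Z_j+PH(D+pI)H(DH)^j\Pb\\
&=Z_j+Z_{j+1}+p(x-1)Z_j+px\,P(DH)^j\Pb\\
&=Z_{j+1}+cZ_j+vZ_{j-1}.
\end{align*}
The last step uses $PD=qP$ if $j\ge1$, and $P\Pb=0$ if $j=0$. Comparing with \eqref{cheb} gives $Z_j=U_j(X)Z_0$. Also
\[
Z_0HP=PF'F(I-P)F'FP=(1+x)X-X^2=w(X).
\]
Therefore
\[
U_j(X)\,w(X)=Z_jHP=P(HD)^j\,(H\Pb H)\,P .
\]
Since $\Pb=qI-D$, property (ii) gives $H\Pb H=qxI+q(x-1)H-HDH$. Substituting this, and writing the final $P$ as $q^{-1}DP$ in the last two terms, yields \eqref{key}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{count}]
The first claim holds because $W_0=P$. For $j\ge1$,
\[
E\{\tr W_j\}=\sum_{a_1,\dots,a_j}H_{a_1a_2}H_{a_2a_3}\cdots H_{a_ja_1}\,
E\{P_{a_1a_1}D_{a_1a_1}\cdots D_{a_ja_j}\}.
\]
The diagonal entries of $D$ are independent with mean zero. A term therefore vanishes if some value other than $a_1$ occurs exactly once in the tuple. Each remaining tuple takes at most $(j+1)/2$ distinct values. There are at most $j^j$ patterns of equalities among $j$ indices, so at most $j^jn^{(j+1)/2}$ tuples remain. By (i), each contributes at most $(2x/n)^{j/2}$ in absolute value.
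\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Substitute $t=c+2\sqrt v\cos\theta$ with $0\le\theta\le\pi$. Then $\rho\,dt$ becomes $\frac{2v}{\pi}\sin^2\theta\,d\theta$, and \eqref{cheb} gives $U_j(t)=v^{j/2}\sin((j+1)\theta)/\sin\theta$. Thus $\int U_j\rho\,dt$ equals $v$ for $j=0$ and vanishes for $j\ge1$. By the two lemmas, $\frac1nE\{\tr(U_j(X)w(X))\}$ has these same values up to $O(n^{-1/2})$. In view of \eqref{semi},
\[
\frac1nE\bigl\{\tr\bigl(U_j(X)w(X)\bigr)\bigr\}=\int U_j\,w\,d\mu+O(n^{-1/2}).
\]
By \eqref{cheb}, $t^k$ is a linear combination of $U_0,\dots,U_k$ whose coefficients are polynomials in $c$ and $v$. We may therefore replace $U_j$ by $t^k$:
\begin{equation}\label{diff}
(1+x)m_{k+1}-m_{k+2}=(1+x)\mu_{k+1}-\mu_{k+2}+O(n^{-1/2}),\qquad k\ge0 .
\end{equation}

It remains to match the first moments. Clearly $m_1=p$. Put $M=\max(p,qx)$ and $r=\sqrt v/M\le1$, so that $1+x-t=M(1-2r\cos\theta+r^2)$. The density in \eqref{manova} contributes to $\mu_1$ the amount
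\[
\int\frac{\rho(t)\,dt}{1+x-t}
=\frac{2v}{\pi M}\int_0^\pi\frac{\sin^2\theta\,d\theta}{1-2r\cos\theta+r^2}
=\frac vM=\min(p,qx).
\]
Here the $\theta$-integral equals $\pi/2$, since its integrand is $\sum_{j\ge0}r^j\sin((j+1)\theta)\sin\theta$ for $r<1$ and $(1+\cos\theta)/2$ for $r=1$. The atoms contribute $(1+x)(p+\gamma-1)_+=(p-qx)_+$. Hence $\mu_1=p$.

Induction in \eqref{diff} now gives $m_k=\mu_k+O(n^{-1/2})$. By \eqref{rec}, $\mu_k$ is a polynomial in $p$ and $x$, which gives the statement about sequences.
\end{proof}

Equiangularity entered only through the size of the entries of $H$ in Lemma~\ref{count}. The same proof therefore gives convergence of the moments for unit-norm tight frames with $\max_{a,b}|H_{ab}|\le n^{-1/2+o(1)}$ and a limiting aspect ratio in $(0,1)$. This class is also covered in \cite{K}.

\section{Recovery of the cycle recursion}

Theorem~\ref{main} does not depend on this section. Lemma 1 of \cite{HZ} gives the limit of the contribution of each individual partition, and we reprove it for completeness. The method is the elimination of singletons from \cite{MMP,HZ}, arranged as one induction that handles crossing and non-crossing partitions together.

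Let $s=(1-x)/(2\sqrt x)$ and $T=H/\sqrt x+sI$. By (i) and (ii),
\[
T_{aa}=s,\qquad |T_{ab}|=(n-1)^{-1/2}\quad(a\ne b),\qquad T^2=(1+s^2)I .
\]
For a partition $\pi$ of $\{1,\dots,k\}$ with $|\pi|$ blocks, define
\[
V(\pi)=\frac1n\sum T_{a_1a_2}T_{a_2a_3}\cdots T_{a_ka_1},
\]
summing over the tuples in which $a_i=a_j$ exactly when $i$ and $j$ share a block. The quantity $V_n(\pi)$ of \cite{HZ} is $(1-1/n)^{k/2}V(\pi)$.

Place $1,\dots,k$ in order on a circle. The partition is \emph{non-crossing} if the convex hulls of its blocks are disjoint. The hulls then cut the disc into convex regions. The boundary of a region passes alternately through $l$ arcs $(i,i+1)$ and $l$ distinct blocks, and we call $l$ its length. These boundaries are the simple cycles of the graph $G_\pi$ of \cite{HZ}, whose vertices are the blocks and whose edges are the arcs. Define
\begin{equation}\label{A}
A_1=s,\qquad A_2=1,\qquad A_l=-\sum_{h=1}^{l-1}A_hA_{l-h}\quad(l\ge3).
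\end{equation}
For non-crossing $\pi$, let $A(\pi)$ be the product of $A_l$ over the regions. For crossing $\pi$, let $A(\pi)=0$.

\begin{lemma}\label{cycles}
For each fixed $\pi$, $V(\pi)=A(\pi)+O(1/n)$, uniformly over ETFs with $x$ in a compact subset of $(0,\infty)$.
\end{lemma}

\begin{proof}
We use induction on $k+|\pi|$, reading positions modulo $k$. For the three partitions with $k\le2$, both $V$ and $A$ take the values $s$, $s^2$ and $1$. Assume $k\ge3$.

Suppose two neighboring points share a block, and delete one of them to get $\pi'$. Then $V(\pi)=sV(\pi')$. The deletion does not change whether the partition is crossing, and in the non-crossing case it removes one region of length $1$. So $A(\pi)=sA(\pi')$ as well.

Suppose there is no such pair and no singleton block. Then $|\pi|\le k/2$ and every factor in $V(\pi)$ is off-diagonal, so $|V(\pi)|\le n^{k/2-1}(n-1)^{-k/2}=O(1/n)$. Also $A(\pi)=0$, because a non-crossing partition always has a block that is an interval.

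Finally, suppose $\{i\}$ is a block. For any other block $B$, let $\pi_B$ be obtained by merging $\{i\}$ with $B$. Letting $a_i$ range over all $n$ values and using $T^2=(1+s^2)I$ gives
\begin{equation}\label{merge}
V(\pi)+\sum_BV(\pi_B)=
\begin{cases}
(1+s^2)V(\pi'')&\text{if $i-1$ and $i+1$ share a block,}\\
0&\text{otherwise,}
\end{cases}
\end{equation}
where $\pi''$ is obtained by deleting $i$ and $i+1$. By induction, it suffices to show that $A$ also satisfies \eqref{merge}.

If $\pi$ is crossing, so is every partition occurring in \eqref{merge}, and both sides vanish. Otherwise $i$ borders a single region, of some length $l\ge2$. Merging $\{i\}$ with the $h$th of the other $l-1$ blocks around this region splits it into regions of lengths $h$ and $l-h$. Any further block $B$ is separated from $i$ by the hull of a third block, so $A(\pi_B)=0$. The left side for $A$ is therefore
\[
A_l+\sum_{h=1}^{l-1}A_hA_{l-h}
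\]
times the product over the other regions. If $l\ge3$, the points $i\pm1$ lie in different blocks and this factor is $0$ by \eqref{A}. If $l=2$, they share a block, the factor is $1+s^2$, and the remaining product is $A(\pi'')$.
\end{proof}

Since $X=\frac{1+x}{2}P+\sqrt x\,PTP$, the binomial theorem gives
\[
m_k=p\Bigl(\frac{1+x}2\Bigr)^k+\sum_{j=1}^k\binom kj x^{j/2}\Bigl(\frac{1+x}2\Bigr)^{k-j}\sum_{\pi}p^{|\pi|}V(\pi),
\]
where the inner sum is over the partitions of $\{1,\dots,j\}$. The algorithm of \cite{HZ} evaluates this expression with $A$ in place of $V$. By Theorem~\ref{main} and Lemma~\ref{cycles}, its output equals $\mu_k$ whenever $1+x>1$ is a limit of the redundancies $n/m$ of growing ETFs. Every prime power is such a limit \cite[Section 3.1.5]{FMT}. The output and $\mu_k$ are Laurent polynomials in $\sqrt x$ that agree at infinitely many points, so they are identical. Thus the agreement checked in \cite{HZ} for $k\le10$ holds for all $k\ge1$ and all $0<\gamma<1$.

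\section{Implementation of the moment recursion}

Recursion \eqref{rec} computes the first $d$ limiting moments without listing any partitions.

\begin{lstlisting}[language=Python,basicstyle=\ttfamily\footnotesize]
from math import comb

def manova_moments(d, p, x):
    c, v = 1 - p + p*x, p*(1 - p)*x
    mu = [p]
    for k in range(d - 1):
        semicircle = sum(comb(k, 2*i) * (comb(2*i, i)//(i + 1))
                         * v**(i + 1) * c**(k - 2*i)
                         for i in range(k//2 + 1))
        mu.append((1 + x)*mu[-1] - semicircle)
    return mu
\end{lstlisting}

The first steps are short enough to do by hand. For the example $\gamma=1/\sqrt2$, $p=0.6$ of \cite{HZ}, we have $c\approx0.648528137$ and $v\approx0.099411255$. Hand evaluation of \eqref{rec} gives the following values, which agree with those printed there.
\begin{center}
\begin{tabular}{ccccccc}
\toprule
$k$&1&2&3&4&5&6\\
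\midrule
$\mu_k$&0.6&0.749117&0.994940&1.355364&1.870431&2.600700\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
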